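# Pairwise Ranking Methods Learn Every Rank-Differentiable Pair in an Arbitrary Probability Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what a pairwise ranking method is guaranteed to learn about the weighted pairwise disagreement loss (WPDL). Lan, Guo, Cheng and Liu gave a consistency theorem for differentiable convex surrogates in a rank-differentiable probability space (RDPS). Their theorem has no rate, and it constrains the distribution of the whole list. We prove a quantitative theorem that needs neither an assumption on the distribution nor convexity. For every smooth non-increasing loss with negative slope at zero, the excess WPDL incurred on rank-differentiable pairs, and on a larger family that we call dominance pairs, is at most a constant times the square root of the excess surrogate risk. The constant does not depend on the list length or the number of rating levels. We also treat the exponential loss, the hinge loss and all the convex losses of the earlier theorem. When every preferred pair is a dominance pair, the bounds control the whole excess WPDL, and we determine the optimal leading constant for each list length. Finally, we show that the earlier theorem needs an extra hypothesis, under which it follows from ours.

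## 1 Introduction

A learning-to-rank method assigns scores to the objects in a list and sorts them by score. A natural true loss for this task is the weighted pairwise disagreement loss (WPDL) [9]. Since it is discontinuous, RankSVM [15], RankBoost [12] and RankNet [4] replace the indicator of each misordered pair by a surrogate function of the score difference.

The theory of this replacement is largely negative. Convex pairwise surrogates are inconsistent with WPDL even under a low-noise condition [9, 10]. No convex function of the scores is consistent on all distributions [5], and a convex surrogate that is consistent on all distributions needs quadratically many outputs [21].

The main positive result for the methods above is Theorem 5 of Lan et al. [16]. They call a pair of objects rank-differentiable if putting its two ratings in the preferred order never makes a rating vector less likely, and sometimes makes it more likely. They assume that these pairs form the preference relation of a single rating vector, and conclude that differentiable convex pairwise surrogates are consistent. The later regret bounds that we know of concern other ranking problems or other surrogates [1, 6, 8, 13], or rely on a well-specified model or an approximation term [7, 17, 18].

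Two questions remain. How small must the excess surrogate risk be, and does the answer deteriorate for long lists? And what is learned when only some pairs are well behaved? All pairs share the same scores, so errors on the others could spread to them.

We answer both questions. We define *dominance pairs*, which include the rank-differentiable pairs, and let $I$ be the excess WPDL incurred on them. Let $\Delta_\Phi$ be the excess surrogate risk, with both quantities averaged over pairs. For a non-increasing loss $\phi$ with $L$-Lipschitz derivative and $\phi'(0)<0$, put $\eta=L\Delta_\Phi/\phi'(0)^2$. For lists of $m$ objects we prove the following bounds.

| Probability space | Loss | Bound |
|---|---|---|
| arbitrary | convex or not | $I\le 6\sqrt\eta$ |
| arbitrary | convex | $I\le 2\sqrt\eta$ |
| every preferred pair is a dominance pair | convex or not | excess WPDL $\le I\le\sqrt{\frac{3m}{m+1}\eta}+4\eta$ |

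The constant $3m/(m+1)$ is optimal for every $m$, so the first two bounds are optimal up to absolute factors. For the logistic loss, $\eta=\Delta_\Phi$.

Exchanging the scores of two objects is the device of [16], and it goes back to the theory of functions decreasing in transposition [11, 14]. Our main new step is to choose a sequence of exchanges whose gains pay for *all* reversed dominance pairs. An averaging argument cancels the influence of the other pairs. We combine this step with two standard techniques, randomized rounding [19] and charging to triples of objects [2].

Section 2 sets up the problem. Section 3 introduces dominance and proves the bounds. Section 4 compares them with earlier work and explains the hypothesis missing from [16]. Section 5 concludes.

## 2 Preliminaries of Regret Bounds

Let $\mathbf x$ be a list of $m\ge2$ objects with ratings $\mathbf r\in\{0,\dots,K-1\}^m$, drawn jointly from a distribution $P$. Put $n=\binom m2$. As in [16], the weight function $D$ is symmetric, is positive on distinct ratings, and satisfies $\max\{D(a,b),D(b,c)\}\le D(a,c)$ for $a<b<c$. We scale it so that $D\le1$. Then $d(a,b)=D(a,b)1_{\{a>b\}}$ is non-decreasing in $a$ and non-increasing in $b$. Define

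$$A_{ij}=E[d(r_i,r_j)\mid\mathbf x],\qquad M_{ij}=A_{ij}-A_{ji}.$$

We call $(i,j)$ a *preferred pair* if $M_{ij}>0$. The upper bounds in Section 3 use only $A_{ij}\ge0$ and $A_{ij}+A_{ji}\le1$, so they also apply to the graph-valued labels of [9].

A ranking function is any measurable map $f$ from lists to score vectors $\alpha\in\mathbb R^m$. We write $\alpha_{ij}=\alpha_i-\alpha_j$. Ties are broken by a fixed rule, as in [9] and Eq. (1) of [16]. The true risk is

$$R_0(f)=\frac1nE\sum_{i\ne j}A_{ij}1_{\{f\text{ ranks }j\text{ above }i\}}.$$

For a function $\psi$, let $S_\psi(\alpha)=\sum_{i\neq j}A_{ij}\psi(\alpha_{ij})$. **Throughout, the loss $\phi$ is non-negative, continuous and non-increasing.** We write $S=S_\phi$ and $S^*=\inf_\alpha S(\alpha)$. The weighted pairwise surrogate risk is $R_\Phi(f)=\frac1nE\,S(f(\mathbf x))$.

**Definition 1.** *The true regret and the surrogate regret of $f$ are $\Delta_0(f)=R_0(f)-\inf_hR_0(h)$ and $\Delta_\Phi(f)=R_\Phi(f)-\inf_hR_\Phi(h)$. The surrogate is consistent if $\Delta_\Phi(f_k)\to0$ implies $\Delta_0(f_k)\to0$.*

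By continuity, near-minimizers of $S$ can be selected measurably from a countable dense set. Hence

$$\Delta_\Phi(f)=\tfrac1nE\,[S(f(\mathbf x))-S^*].\tag{1}$$

We may therefore work at a fixed $\mathbf x$ and take expectations at the end. For differentiable $\phi$ we write $w=-\phi'\ge0$ and $w_0=w(0)$. We call $\phi$ *$L$-smooth* if $\phi'$ is $L$-Lipschitz. Norms are Euclidean.

## 3 Main Results

We first identify the pairs that can be learned. We then bound the error on them in an arbitrary probability space, and finally study the best constant.

### 3.1 Dominance between Objects

Let $\mathbf r'$ denote $\mathbf r$ with entries $i$ and $j$ exchanged. Following [16], $(i,j)$ is *rank-differentiable* at $\mathbf x$ if $P(\mathbf r|\mathbf x)\ge P(\mathbf r'|\mathbf x)$ whenever $r_i>r_j$, with at least one strict inequality. The space is an *RDPS* if, at each $\mathbf x$, these pairs are exactly those with $r^*_i>r^*_j$ for some rating vector $\mathbf r^*$.

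Our notion involves only pairwise expectations. Intuitively, $i$ dominates $j$ if it is preferred to $j$, and against each third object it wins at least as much and loses at most as much.

**Definition 2.** *We call $(i,j)$ a dominance pair at $\mathbf x$, written $i\succ j$, if $M_{ij}>0$ and*

$$A_{ik}\ge A_{jk},\qquad A_{ki}\le A_{kj}\qquad\text{for all }k\ne i,j.$$

*A dominance space is a probability space in which, almost surely, every preferred pair is a dominance pair.*

In particular, $i\succ j$ implies $M_{ik}\ge M_{jk}$ for all $k$. We do not assume that $\succ$ is transitive.

**Definition 3.** *The dominance regret of a score vector and of a ranking function are*

$$I(\alpha|\mathbf x)=\frac1n\sum_{i\succ j}M_{ij}1_{\{\alpha_i\le\alpha_j\}},\qquad I(f)=E\,I(f(\mathbf x)|\mathbf x).$$

Ties count as errors, and $0\le I\le1$. The next theorem connects these definitions with RDPS and WPDL.

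**Theorem 1.** *Every rank-differentiable pair is a dominance pair. Thus an RDPS is a dominance space provided that $M_{ij}=0$ whenever $r_i^*=r_j^*$. In every dominance space, $\Delta_0(f)\le I(f)$.*

*Proof.* For any function $H$ of the ratings,

$$E[H(\mathbf r)-H(\mathbf r')\mid\mathbf x]=\sum_{\mathbf r:\,r_i>r_j}[H(\mathbf r)-H(\mathbf r')]\,[P(\mathbf r|\mathbf x)-P(\mathbf r'|\mathbf x)].$$

Let $(i,j)$ be rank-differentiable, and take $H$ to be $d(r_i,r_k)$, $-d(r_k,r_i)$ and $d(r_i,r_j)$ in turn. All summands are non-negative, and in the last case one is positive. Hence $i\succ j$, and the second claim follows.

For the last claim, every ranking pays at least $\min\{A_{ij},A_{ji}\}$ on the pair $\{i,j\}$. If $M_{ij}>0$, it pays an additional $M_{ij}$ exactly when it puts $j$ above $i$, which requires $\alpha_i\le\alpha_j$. $\square$

### 3.2 Regret Bounds in an Arbitrary Probability Space

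Call $(i,j)$ *reversed* in $\alpha$ if $i\succ j$ and $\alpha_i<\alpha_j$. Let $\alpha^{ij}$ be $\alpha$ with these two scores exchanged. The following lemma is the exchange argument of [16, Theorem 4], written for dominance pairs.

**Lemma 1.** *Exchanging a reversed pair does not increase $S_\psi$ for any $\psi$ that is non-increasing on the set of score differences. Every sequence of such exchanges is finite.*

*Proof.* Direct expansion gives

$$\begin{aligned}S_\psi(\alpha)-S_\psi(\alpha^{ij})={}&M_{ij}[\psi(\alpha_{ij})-\psi(\alpha_{ji})]+\sum_{k\ne i,j}(A_{ik}-A_{jk})[\psi(\alpha_{ik})-\psi(\alpha_{jk})]\\&+\sum_{k\ne i,j}(A_{kj}-A_{ki})[\psi(\alpha_{kj})-\psi(\alpha_{ki})].\end{aligned}\tag{2}$$

Every factor is non-negative. For $\psi(z)=-z$ the first term is positive, so no rearrangement of $\alpha$ is visited twice. $\square$

To prove the main result, Theorem 3, we first show that on a grid the surrogate regret pays linearly for all reversed pairs. Define

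$$W(\alpha)=\sum_{i\succ j}M_{ij}1_{\{\alpha_i<\alpha_j\}},\qquad g(\sigma)=\min\{\phi(-\sigma)-\phi(0),\ \phi(0)-\phi(\sigma)\}.$$

**Theorem 2.** *In any probability space, for every $\sigma>0$ and every $\alpha\in(\sigma\mathbb Z)^m$,*

$$S(\alpha)-S^*\ge g(\sigma)\,W(\alpha).$$

*Proof.* Write $g=g(\sigma)\ge0$. We show that if $\alpha$ has a reversed pair, then it has one for which

$$S(\alpha)-S(\alpha^{ij})\ge g\,[W(\alpha)-W(\alpha^{ij})].\tag{3}$$

By Lemma 1, repeating such exchanges ends at a vector with $W=0$. Summing (3) along the way then proves the theorem.

Choose a reversed pair whose two scores $a<b$ have the smallest difference. Let $\mathcal E$ be the set of all pairs $i\succ j$ with $\alpha_i=a$ and $\alpha_j=b$. Put $\mathrm{Out}(i)=\{k:(i,k)\in\mathcal E\}$ and $\mathrm{In}(j)=\{k:(k,j)\in\mathcal E\}$. Consider any $(i,j)\in\mathcal E$.

(1) *The decrease in $S$.* With $\mathrm{sgn}(0)=0$, the function $\phi+g\,\mathrm{sgn}$ is non-increasing on $\sigma\mathbb Z$. Apply Lemma 1 to it, and Eq. (2) to $-\mathrm{sgn}$. This gives

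$$S(\alpha)-S(\alpha^{ij})\ge g\Big[2M_{ij}+\sum_{k\ne i,j}(M_{ik}-M_{jk})(\mathrm{sgn}\,\alpha_{jk}-\mathrm{sgn}\,\alpha_{ik})\Big].$$

Each summand is non-negative, and the difference of signs is $1$ when $\alpha_k\in\{a,b\}$. So the right side is at least $g\Gamma_{ij}$, where

$$\Gamma_{ij}=\sum_{k\in\mathrm{Out}(i)}(M_{ik}-M_{jk})+\sum_{k\in\mathrm{In}(j)}(M_{kj}-M_{ki}).$$

The terms $k=j$ and $k=i$ in these two sums account for $2M_{ij}$.

(2) *The decrease in $W$.* A pair that stops being reversed is either $(i,k)$ with $a<\alpha_k\le b$, or $(k,j)$ with $a\le\alpha_k<b$. Since $b-a$ is minimal, such a pair belongs to $\mathcal E$. Newly reversed pairs only increase $W$. Hence

$$W(\alpha)-W(\alpha^{ij})\le\Lambda_{ij}:=\sum_{k\in\mathrm{Out}(i)}M_{ik}+\sum_{k\in\mathrm{In}(j)}M_{kj}.$$

(3) *Averaging.* Since $M$ is antisymmetric,

$$\sum_{(i,j)\in\mathcal E}(\Lambda_{ij}-\Gamma_{ij})=\sum_i\sum_{j,k\in\mathrm{Out}(i)}M_{jk}+\sum_j\sum_{i,k\in\mathrm{In}(j)}M_{ki}=0.$$

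Some pair in $\mathcal E$ therefore has $\Gamma_{ij}\ge\Lambda_{ij}$, and this pair satisfies Eq. (3). $\square$

We pass to arbitrary scores by rounding them at random. Rounding turns a tie into a reversal with constant probability, while its cost is of lower order than the grid width.

**Theorem 3.** *The following statements hold for all $m$, $K$, $D$, $P$ and $f$.*

*(a) If $\phi$ is $L$-smooth and $w_0>0$, whether or not it is convex, then*

$$I(f)\le\frac{6\sqrt L}{w_0}\sqrt{\Delta_\Phi(f)}.$$

*(b) For the exponential loss $\phi(z)=e^{-z}$, we have $I(f)\le11\sqrt{\Delta_\Phi(f)}$.*

*(c) Let $\phi$ be differentiable with $w_0>0$, and suppose that $\phi$ is convex or $\phi'$ is uniformly continuous. For every $\epsilon_1>0$ there is $\epsilon_2>0$, depending only on $\phi$ and $\epsilon_1$, such that $\Delta_\Phi(f)\le\epsilon_2$ implies $I(f)\le\epsilon_1$.*

*(d) For the hinge loss $\phi(z)=(1-z)_+$, writing $\alpha=f(\mathbf x)$,*

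$$\frac1nE\sum_{i\succ j}M_{ij}\min\{1,(\alpha_j-\alpha_i)_+\}\le\Delta_\Phi(f).$$

*In a dominance space, (a)–(c) also hold with $\Delta_0(f)$ in place of $I(f)$.*

*Proof.* Fix $\sigma>0$ and $\lambda\in(0,1]$. Let $U_0,\dots,U_m$ be independent and uniform on $[0,1]$, and set

$$\beta_i=\sigma\lfloor\lambda\alpha_i/\sigma+U_0+U_i\rfloor,\qquad\xi_i=\beta_i-\lambda\alpha_i-\sigma U_0.$$

Given $U_0$, the $\xi_i$ are independent and centered, and each lies in an interval of length $\sigma$. The conditional variance of $\xi_i$ is $\sigma^2p_i(1-p_i)$, where $p_i$ is the fractional part of $\lambda\alpha_i/\sigma+U_0$ and is uniformly distributed. Thus $\beta_{ij}=\lambda\alpha_{ij}+\zeta$, where $\zeta=\xi_i-\xi_j$ satisfies

$$E\zeta=0,\qquad|\zeta|\le2\sigma,\qquad E\zeta^2=\sigma^2/3,\qquad Ee^{-\zeta}\le e^{\sigma^2/4}.$$

The last inequality is Hoeffding's lemma, applied given $U_0$.

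For real $s$ and $u$,

$$\Pr(\lfloor s+U_0\rfloor<\lfloor s+u+U_0\rfloor)=\min\{1,u_+\}.\tag{4}$$

So $\alpha_i\le\alpha_j$ implies $\Pr(\beta_i<\beta_j)\ge E(U_j-U_i)_+=1/6$. It follows that $EW(\beta)\ge nI(\alpha|\mathbf x)/6$.

Suppose that $\omega\ge0$ satisfies $E\phi(\lambda z+\zeta)\le\phi(z)+\omega$ for all $z$ and all such $\zeta$. Then $ES(\beta)\le S(\alpha)+n\omega$. Applying Theorem 2 to $\beta$ and using Eq. (1), we obtain

$$6\Delta_\Phi(f)\ge g(\sigma)I(f)-6\omega.\tag{5}$$

Write $I=I(f)$. In (a) and (b) we may assume $I>0$.

(a) Take $\lambda=1$ and $\omega=L\sigma^2/6$. Since $g(\sigma)\ge w_0\sigma-L\sigma^2/2$ and $I\le1$, Eq. (5) gives $6\Delta_\Phi\ge w_0\sigma I-\frac32L\sigma^2$. The choice $\sigma=w_0I/(3L)$ yields $36L\Delta_\Phi\ge w_0^2I^2$.

(b) For $\sigma<2$ take $\lambda=1-\sigma^2/4$. By convexity of the exponential,

$$Ee^{-\lambda z-\zeta}\le e^{(1-\lambda)-\lambda z}\le(1-\lambda)e+\lambda e^{-z}.$$

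So $\omega=e\sigma^2/4$ is valid. Since $g(\sigma)\ge\sigma-\sigma^2/2$, we get $6\Delta_\Phi\ge\sigma I-5\sigma^2$. The choice $\sigma=I/10$ yields $I^2\le120\Delta_\Phi$.

(c) We have $g(\sigma)/\sigma\to w_0$ as $\sigma\to0$. By Eq. (5), it suffices to make $\sigma$ and $\omega/\sigma$ arbitrarily small by choices that depend only on $\phi$. If $\phi'$ is uniformly continuous with modulus $\mu$, take $\lambda=1$ and $\omega=2\sigma\mu(2\sigma)$.

If $\phi$ is convex, take $T\ge2$, $\sigma\le1/2$ and $\lambda=1-2\sigma/T$. For $z\le-T$ we have $\lambda z+\zeta\ge z$, so $\phi(\lambda z+\zeta)\le\phi(z)$. On $[-T-1,\infty)$ the derivative is continuous, monotone and bounded, so it is uniformly continuous with some modulus $\mu_T$. For $z>-T$ this gives

$$E\phi(\lambda z+\zeta)\le\phi(\lambda z)+2\sigma\mu_T(2\sigma)\le\phi(z)+(1-\lambda)\phi(0)+2\sigma\mu_T(2\sigma).$$

Thus $\omega=2\sigma[\phi(0)/T+\mu_T(2\sigma)]$ is valid. Choose $T$ large and then $\sigma$ small.

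(d) Use instead $\beta_i=\lfloor\alpha_i+U_0\rfloor$. Then $\beta_{ij}\in\{\lfloor\alpha_{ij}\rfloor,\lceil\alpha_{ij}\rceil\}$ has mean $\alpha_{ij}$. The hinge loss is affine between consecutive integers, so $ES(\beta)=S(\alpha)$. Apply Theorem 2 with $g(1)=1$, and compute $EW(\beta)$ from Eq. (4).

The final statement follows from Theorem 1. $\square$

Part (c) includes every convex loss allowed in [16, Theorem 5]. Part (a) includes non-convex losses such as the sigmoid $1/(1+e^z)$. Part (d) concerns a loss that [16, Theorem 5] excludes: as its regret vanishes, the hinge loss can keep erring on dominance pairs only through ties and near-ties.

### 3.3 The Optimal Constant

For sharper constants we replace rounding by a gradient step. Define

$$F_{ij}=A_{ij}w(\alpha_{ij})-A_{ji}w(\alpha_{ji}),\qquad y_i=\sum_jF_{ij}.$$

Then $F$ is antisymmetric, $y=-\nabla S(\alpha)$, and

$$y_i-y_j=2F_{ij}+\sum_{k\ne i,j}(F_{ik}-F_{jk}).\tag{6}$$

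Let $\phi$ be $L$-smooth. Since $\sum_{i\neq j}A_{ij}(v_i-v_j)^2\le m\|v\|^2$, every $v\in\mathbb R^m$ satisfies

$$S(\alpha)-S^*\ge S(\alpha)-S(\alpha+v)\ge\langle y,v\rangle-\tfrac{Lm}2\|v\|^2.\tag{7}$$

The next lemma supplies a good direction. Its vectors $e_i$ are the standard basis.

**Lemma 2.** *Let $G$ be an antisymmetric $m\times m$ matrix. Call $(i,j)$ admissible if $G_{ij}>0$ and $G_{ik}\ge G_{jk}$ for all $k\ne i,j$. Let $\mathcal E$ be a set of admissible pairs, viewed as arcs $i\to j$. Call a triple of objects branching if it contains two arcs with a common tail or a common head. Put*

$$X=\sum_{\mathcal E}G_{ij},\qquad t=\sum_{\mathcal E}G_{ij}(e_i-e_j),\qquad B=\sum_{\mathcal E}G_{ij}\Big[2G_{ij}+\sum_{k:\,\{i,j,k\}\text{ branching}}(G_{ik}-G_{jk})\Big].$$

*(i) We have $B\ge\frac14\|t\|^2+\frac{m+1}{2n}X^2$.*

*(ii) If every pair with $G_{ij}>0$ is admissible, then $B\ge\frac12\|t\|^2+\frac{m+1}{3n}X^2$.*

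*Proof.* Give the arc $i\to j$ weight $G_{ij}$. Let $h=\sum_{\mathcal E}G_{ij}(e_i+e_j)$ and $Z=\sum_{\mathcal E}G_{ij}^2$. By Cauchy–Schwarz,

$$\tfrac14\|h\|^2+Z\ge\frac{X^2}m+\frac{X^2}n=\frac{m+1}{2n}X^2.\tag{8}$$

For a triple $T$, let $p_T$ be the sum of the products of weights over its pairs of arcs with a common tail or head. Let $q_T$ be the same sum over its pairs of arcs joined head to tail. Then

$$\|t\|^2=2Z+2\sum_T(p_T-q_T),\qquad\|h\|^2=2Z+2\sum_T(p_T+q_T),\qquad B=2Z+\sum_TB_T,$$

where $B_T$ collects the terms with $\{i,j,k\}=T$. A non-branching triple has $B_T=p_T=0$. A branching triple is of one of two kinds.

*Two arcs.* Negating $G$ and reversing all arcs if necessary, we may take them to be $a\to b$ and $a\to c$. Put $x=G_{ab}$, $z=G_{ac}$ and $u=G_{bc}$. Then $p_T=xz$, $q_T=0$ and

$$B_T=x(z-u)+z(x+u).$$

Both parentheses are non-negative, so $B_T\ge\min\{x,z\}(x+z)\ge p_T$. In case (ii), $u>0$ implies $z\ge x$, and $u<0$ implies $x\ge z$. Hence $B_T=2xz+u(z-x)\ge2p_T$ in that case.

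*Three arcs.* They are $a\to b$, $b\to c$ and $a\to c$. In the same notation, admissibility gives $z\ge\max\{x,u\}$. Here $p_T=z(x+u)$, $q_T=xu\le p_T/2$ and

$$B_T=x(z-u)+u(z-x)+z(x+u)=2(p_T-q_T).$$

Thus every triple has $B_T\ge p_T$, and in case (ii) every triple has $B_T\ge(4p_T-2q_T)/3$. Summing gives, respectively,

$$B\ge\tfrac14\|t\|^2+\big(\tfrac14\|h\|^2+Z\big),\qquad B\ge\tfrac12\|t\|^2+\tfrac23\big(\tfrac14\|h\|^2+Z\big).$$

Now apply Eq. (8). $\square$

**Theorem 4.** *Let $\phi$ be $L$-smooth with $w_0>0$. Put $\eta=L\Delta_\Phi(f)/w_0^2$ and $\kappa=3m/(m+1)$.*

*(a) If $\phi$ is convex, then $I(f)^2\le\frac{4m}{m+1}\eta$ in every probability space.*

*(b) In a dominance space, whether or not $\phi$ is convex,*

$$\Delta_0(f)\le I(f)\le\sqrt{\kappa\eta}+4\eta.$$

*Proof.* (a) Let $\mathcal E=\{(i,j):i\succ j,\ \alpha_i\le\alpha_j\}$. Since $w$ is non-negative and non-increasing, each $(i,j)\in\mathcal E$ satisfies $F_{ij}\ge w_0M_{ij}>0$ and

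$$F_{ik}\ge A_{ik}w(\alpha_{jk})-A_{ki}w(\alpha_{kj})\ge F_{jk}\qquad(k\ne i,j).$$

Apply Lemma 2(i) with $G=F$. Eq. (6) gives $\langle y,t\rangle\ge B$, so

$$\|y\|^2\ge\langle y,t\rangle-\tfrac14\|t\|^2\ge\frac{m+1}{2n}X^2\ge\frac{(m+1)n}2w_0^2I(\alpha|\mathbf x)^2.$$

Taking $v=y/(Lm)$ in Eq. (7) gives $S(\alpha)-S^*\ge\|y\|^2/(2Lm)$. Eq. (1) and Jensen's inequality finish the proof.

(b) Fix $0<\sigma<w_0/L$. Put $w_*=w_0-L\sigma$ and $c(z)=\max\{-\sigma,\min\{z,\sigma\}\}$. Starting from $\alpha$, exchange reversed pairs until none remains, and call the result $\beta$.

Since $w\ge w_*$ on $[-\sigma,\sigma]$, the function $\phi+w_*c$ is non-increasing. Since $c$ is odd and the space is a dominance space, $S_c(\alpha)=\sum_{i\succ j}M_{ij}c(\alpha_{ij})$. Lemma 1 therefore gives

$$S(\alpha)-S(\beta)\ge w_*\sum_{i\succ j}M_{ij}[c(\beta_{ij})-c(\alpha_{ij})].\tag{9}$$

Now evaluate $F$ and $y$ at $\beta$. Apply Lemma 2(ii) with $G=M$ and $\mathcal E=\{(i,j):i\succ j,\ \beta_{ij}<\sigma\}$. For $(i,j)\in\mathcal E$ we have $\beta_{ij}\ge0$, and smoothness gives

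$$F_{ij}\ge w_*M_{ij}-L\beta_{ij},$$

$$F_{ik}-F_{jk}\ge(A_{ik}-A_{jk})w(\beta_{jk})+(A_{kj}-A_{ki})w(\beta_{kj})-L\beta_{ij}.$$

The last expression is always at least $-L\beta_{ij}$. If $\{i,j,k\}$ is branching, its three scores lie in an interval of length $\sigma$, and the expression is at least $w_*(M_{ik}-M_{jk})-L\beta_{ij}$. By Eq. (6),

$$\langle y,t\rangle\ge w_*B-Lm\sum_{\mathcal E}M_{ij}\beta_{ij}.$$

Use Eq. (7) at $\beta$ with $v=w_*t/(Lm)$, followed by Lemma 2(ii):

$$\begin{aligned}S(\beta)-S^*&\ge\frac{(w_*X)^2}{\kappa Ln}-w_*\sum_{\mathcal E}M_{ij}\beta_{ij}\\&\ge w_*\sigma X-\frac{\kappa Ln\sigma^2}4-w_*\sum_{\mathcal E}M_{ij}\beta_{ij}\\&=w_*\sum_{i\succ j}M_{ij}[\sigma-c(\beta_{ij})]-\frac{\kappa Ln\sigma^2}4.\end{aligned}$$

Adding Eq. (9) cancels the terms in $\beta$. The remaining factor $\sigma-c(\alpha_{ij})$ is at least $\sigma1_{\{\alpha_i\le\alpha_j\}}$. Taking expectations and writing $I=I(f)$, we obtain

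$$\Delta_\Phi(f)\ge(w_0-L\sigma)\sigma I-\kappa L\sigma^2/4.$$

If $I>0$, choose $\sigma=\frac{w_0}L\cdot\frac{2I}{\kappa+4I}$. This gives $\eta\ge I^2/(\kappa+4I)$, and hence $I\le\sqrt{\kappa\eta}+4\eta$. $\square$

The next theorem shows that neither the exponent $1/2$ nor the constant $\kappa$ can be improved, even in an RDPS.

**Theorem 5.** *Let $\phi$ be convex and differentiable, with $w_0>0$ and $\phi''(0)>0$. Fix $m\ge2$, and take $K=m$ and $D\equiv1$. There are spaces $P_\gamma$, each both an RDPS and a dominance space, and ranking functions $f_\gamma$ such that, as $\gamma\downarrow0$,*

$$\Delta_0(f_\gamma)=I(f_\gamma)=\gamma,\qquad\Delta_\Phi(f_\gamma)=(1+o(1))\frac{w_0^2\gamma^2}{\kappa\,\phi''(0)}.$$

*Proof.* Use a single list. With probability $\gamma$ its rating vector is $\mathbf r^*=(m-1,\dots,0)$, and otherwise it is a uniformly random permutation of $\mathbf r^*$. The rank-differentiable pairs are exactly those with $i<j$, and they have $A_{ij}=(1+\gamma)/2$ and $A_{ji}=(1-\gamma)/2$. The scores $f_\gamma=\gamma^3(1,\dots,m)$ reverse every pair. So $\Delta_0=I=\gamma$ and $S(f_\gamma)=S(0)+O(\gamma^3)$.

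Since $S$ is invariant under common shifts, it suffices to minimize over $\sum_iv_i=0$. Put $s_i=m+1-2i$. On this hyperplane, Taylor expansion gives

$$\frac{S(\gamma v)-S(0)}{\gamma^2}\longrightarrow\frac{m\phi''(0)}2\|v\|^2-w_0\langle s,v\rangle,$$

uniformly on bounded sets. The functions on the left are convex and the limit is a positive definite quadratic, so the infima converge as well. Since $\|s\|^2=m(m^2-1)/3$,

$$\frac{S(0)-S^*}{n\gamma^2}\longrightarrow\frac{w_0^2\|s\|^2}{2nm\,\phi''(0)}=\frac{w_0^2}{\kappa\,\phi''(0)}.\qquad\square$$

The logistic loss $\ln(1+e^{-z})$ and the squared hinge loss $(1-z)_+^2$ both have $\phi''(0)=L$. For each of them, Theorem 4(b) has the best leading constant that is valid for all $K$ and $D$.

## 4 Discussions

We now compare our assumptions and conclusions with earlier ones, and explain why some pairs must be left out of the guarantee.

### 4.1 Relationships with Previous Work

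1. **Dominance vs. Rank-Differentiability**

Rank-differentiability of a pair imposes exponentially many inequalities, whereas dominance imposes $2m-3$. The inclusion in Theorem 1 is strict.

Suppose the ratings are conditionally independent and their laws are totally ordered by stochastic dominance. Monotonicity of $d$ then gives a dominance space. For example, take $D\equiv1$ and the two laws $(\frac14,\frac14,\frac12)$ and $(\frac12,0,\frac12)$ on $\{0,1,2\}$. Here $M_{12}=1/8$ and $1\succ2$. The pair is not rank-differentiable, because $P(2,1)=0<P(1,2)$.

2. **Dominance vs. Other Noise Conditions**

When $A_{ij}+A_{ji}=1$ and no $M_{ij}$ with $i\ne j$ vanishes, a dominance space is a strongly stochastically transitive model [23]. Our definition also allows tied ratings and unequal weights. It does not imply the low-noise condition of [9], since the spaces in Theorem 5 with $m\ge3$ have $M_{13}<M_{12}+M_{23}$.

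Ramaswamy et al. [22] design least-squares surrogates that are calibrated under broad noise conditions. Rajkumar and Agarwal [20] give conditions under which rank aggregation methods recover an optimal order on a fixed set of objects. Our results concern the standard pairwise losses and apply to every score function, however it was obtained.

3. **Our Bounds vs. Earlier Regret Bounds**

Reduction to binary classification [3, 7] measures surrogate regret against the best function of *pairs*. That function need not be a difference of scores, so the resulting bound need not vanish at the best ranking function. Recent bounds for preference learning likewise keep an approximation term or assume a Bradley–Terry model [17, 18]. Bounds without such a term are known for bipartite ranking [1, 13], for univariate losses with binary labels [8], and for DCG-like measures with order-preserving surrogates [6].

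Theorems 3 and 4 compare directly with the best score function, and they allow arbitrarily dependent multi-level ratings. We know of no earlier regret bound for the setting of [16].

4. **WPDL vs. Other True Losses**

The dominance regret also controls other ranking measures. The following statement is a quantitative form of a classical argument for ranking procedures [11]. Call a pair *exchangeable* if $P(\mathbf r|\mathbf x)=P(\mathbf r'|\mathbf x)$ for all $\mathbf r$.

**Theorem 6.** *Suppose that every pair is exchangeable or is rank-differentiable in one direction. Let $\ell$ be a function of the ratings listed in ranked order. Suppose that replacing adjacent entries $(b,a)$ by $(a,b)$, where $a>b$, lowers $\ell$ by an amount in $[0,C\,D(a,b)]$. Then the regret of $f$ with respect to $\ell$ is at most $Cn\,I(f)$.*

*Proof.* Transform the ranking of $f$ into an $\ell$-optimal ranking by adjacent exchanges, using each pair at most once. Moving $i$ just ahead of $j$ lowers the conditional risk by

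$$\sum_{\mathbf r:\,r_i>r_j}H(\mathbf r)[P(\mathbf r|\mathbf x)-P(\mathbf r'|\mathbf x)],\qquad\text{where }0\le H(\mathbf r)\le C\,D(r_i,r_j).$$

This is at most $CM_{ij}$ if $(i,j)$ is rank-differentiable, and at most $0$ otherwise. Such a move occurs only if $f$ ranked $j$ above $i$. Sum over the moves and use Theorem 1. $\square$

Theorem 3 therefore gives regret bounds in these spaces for average precision and expected reciprocal rank, with constants that depend on $m$ and $D$. Neither measure has a convex score-based surrogate that is calibrated on all distributions [5].

### 4.2 Explanation of the Unordered Pairs

Theorem 1 asks that $M_{ij}=0$ when $r^*_i=r^*_j$. The definition of RDPS does not impose this, but the proof of [16, Theorem 5] uses it when it treats every ranking that respects $\mathbf r^*$ as optimal. Without some condition on these pairs, that theorem is false.

Take $m=K=3$ and $D\equiv1$, and let the ratings be uniform on

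$$(2,1,0),\qquad(0,2,1),\qquad(1,0,2).$$

Exchanging two entries of any of these vectors gives a vector of probability zero, and each pair occurs in both orders. So no pair is rank-differentiable, and the space is an RDPS with constant $\mathbf r^*$.

Here $A_{12}=A_{23}=A_{31}=2/3$. By cyclic symmetry, $\alpha=0$ minimizes $S$ for every convex $\phi$. The scores $(0,\delta,2\delta)$ thus have surrogate regret tending to zero as $\delta\downarrow0$. Their true risk is $5/9$, while the order $1,2,3$ has true risk $4/9$. Every convex pairwise surrogate is therefore inconsistent on this RDPS.

What holds in every RDPS is that the pairs ordered by $\mathbf r^*$ are learned, at the rates of Theorems 3 and 4. If the remaining pairs have $M_{ij}=0$, full consistency follows, uniformly in $m$, $K$, $D$ and $P$.

Eq. (2) of [16] charges a tie in both directions instead of breaking it. In a dominance space where no $M_{ij}$ with $i\ne j$ vanishes, $I(f_k)\to0$ forces the probability of a tie to zero. Consistency then holds under that convention as well.

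## 5 Conclusions

We have shown that smooth monotone pairwise losses learn all dominance pairs in every probability space, at a square-root rate that does not depend on the list length and does not require convexity. In dominance spaces this bounds the whole WPDL regret, with optimal leading constant $\sqrt{3m/(m+1)}\cdot\sqrt L/|\phi'(0)|$. The consistency theorem of Lan et al., with the hypothesis it needs, is a special case of our results. In arbitrary probability spaces our constants for smooth losses are optimal up to absolute factors, and their exact values remain open.

## References

[1] S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *Journal of Machine Learning Research*, 15, 2014.

[2] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 55, 2008.

[3] P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101, 2006.

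[4] C. Burges, T. Shaked, E. Renshaw, A. Lazier, M. Deeds, N. Hamilton, and G. Hullender. Learning to rank using gradient descent. In *ICML*, 2005.

[5] C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. In *NIPS*, 2012.

[6] C. Calauzènes, N. Usunier, and P. Gallinari. Calibration and regret bounds for order-preserving surrogate losses in learning to rank. *Machine Learning*, 93, 2013.

[7] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.

[8] K. Dembczyński, W. Kotłowski, and E. Hüllermeier. Consistent multilabel ranking through univariate losses. In *ICML*, 2012.

[9] J. C. Duchi, L. W. Mackey, and M. I. Jordan. On the consistency of ranking algorithms. In *ICML*, 2010.

[10] J. C. Duchi, L. Mackey, and M. I. Jordan. The asymptotics of ranking algorithms. *Annals of Statistics*, 41, 2013.

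[11] M. L. Eaton. Some optimum properties of ranking procedures. *Annals of Mathematical Statistics*, 38, 1967.

[12] Y. Freund, R. Iyer, R. E. Schapire, and Y. Singer. An efficient boosting algorithm for combining preferences. *Journal of Machine Learning Research*, 4, 2003.

[13] W. Gao and Z.-H. Zhou. On the consistency of AUC pairwise optimization. In *IJCAI*, 2015.

[14] M. Hollander, F. Proschan, and J. Sethuraman. Functions decreasing in transposition and their applications in ranking problems. *Annals of Statistics*, 5, 1977.

[15] T. Joachims. Optimizing search engines using clickthrough data. In *KDD*, 2002.

[16] Y. Lan, J. Guo, X. Cheng, and T.-Y. Liu. Statistical consistency of ranking methods in a rank-differentiable probability space. In *NIPS*, 2012.

[17] M. Mohri and Y. Zhong. Mind the gap: structure-aware consistency in preference learning. arXiv:2604.27733, 2026.

[18] R. Pukdee, M.-F. Balcan, and P. Ravikumar. What does preference learning recover from pairwise comparison data? arXiv:2602.10286, 2026.

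[19] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7, 1987.

[20] A. Rajkumar and S. Agarwal. A statistical convergence perspective of algorithms for rank aggregation from pairwise data. In *ICML*, 2014.

[21] H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17, 2016.

[22] H. G. Ramaswamy, S. Agarwal, and A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. In *NIPS*, 2013.

[23] N. B. Shah, S. Balakrishnan, A. Guntuboyina, and M. J. Wainwright. Stochastically transitive models for pairwise comparisons: statistical and computational issues. In *ICML*, 2016.
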